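# Sharp limits on bidirectional inference for causal excursion effects with finite-memory moderators and zero-inflated count outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** A micro-randomized trial follows $n$ participants over $T$ decision points. We determine when it supports confidence intervals that shrink at the root-$nT$ rate. We consider a constant multiplicative excursion effect, bounded counts and a known constant randomization probability. An interval is called honest if it has nominal coverage under every within-participant dependence that the effect model allows. For any fixed moderator with finitely many states and a time-homogeneous recursive update, and a fixed outcome rate, the shortest honest interval has length of order $(nT)^{-1/2}+n^{-1}$ on weakly dependent data. When the moderator consists of the last $k-1$ treatments and outcomes, and the mean untreated count is of order $\lambda$, the optimal length is of order

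$$\min\left\{1,\ \frac1{n\lambda k}+\frac{1}{n\sqrt{\lambda k\log\{1+T/(nk)\}}}\right\},$$

uniformly in all four parameters. A transition occurs at $T\asymp nk\min(1,\lambda k)$. Well below it, an asymptotically honest interval agrees to first order with the sandwich Wald interval on weakly dependent data. Well above it, if $n\lambda T\to\infty$, any interval that concentrates at the Wald rate on independent data has worst-case coverage tending to zero. We also show that no length of follow-up brings the minimax squared error below order $1/(nK)$ for a recursive moderator with $K$ states.

## 1. INTRODUCTION

Mobile health interventions are commonly developed through micro-randomized trials (MRTs), in which each participant is randomized many times (Klasnja et al., 2015). The usual target of analysis is the causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). It conditions on a moderator $S_t$ chosen by the analyst and averages over the rest of the history. Decision points are cheap and participants are expensive, so it matters how far the former can replace the latter.

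Yu et al. (2023) established bidirectional asymptotics, meaning root-$nT$ inference as either $n$ or $T$ diverges, for a model conditional on the full history. Liu et al. (2024) stated the same property for marginal excursion effects with zero-inflated counts. Shi and Dempsey (2023) stated a fixed-$n$ limit theorem on the additive scale. Cheng et al. (2026) developed theory for fixed $T$ and reported encouraging simulations with $T$ larger than $n$.

A marginal estimating function need not be a martingale difference, and Section 2 shows that the marginal theorems of Liu et al. (2024) fail for this reason. One could add a mixing assumption, but that excludes lasting differences in how participants respond. A more useful goal is an interval that is valid under the effect model alone and shrinks at the root-$nT$ rate whenever the data happen to be weakly dependent. We determine when such an interval exists.

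Our contributions are three-fold. They concern bounded counts and a constant effect. The lower bounds use a constant randomization probability, and the intervals allow any known protocol.

1. We prove finite-sample lower bounds, for estimation and for interval length, for every finite-state moderator with a time-homogeneous recursive update.
2. For moderators formed from a window of recent records, we construct an interval with finite-sample coverage whose length matches the lower bound. The match is uniform in the sample size, follow-up, window length and degree of zero inflation.
3. For these moderators, we locate the follow-up length below which honesty has no first-order cost and above which Wald-rate intervals lose all worst-case coverage.

The closest earlier work concerns means without conditional restrictions. Rare subpopulations have been known to obstruct inference since Bahadur and Savage (1956). Kojevnikov and Song (2023) and Hounyo et al. (2026) give impossibility results for clustered data. Judging an honest interval by its length on a smaller model follows Low (1997). Without a moderator, our upper bound is essentially the empirical Bernstein rate for $n$ bounded participant averages (Maurer and Pontil, 2009).

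With an endogenous moderator, a rare subpopulation cannot be added freely. Its outcomes change its later moderator values, and the effect model must still hold exactly at every value and time. We resolve this with the Markov chain tree theorem, which Leighton and Rivest (1986) used to limit what a finite-memory estimator can learn from independent coin tosses. Here the estimator sees all the data, and only the moderator has finite memory. Our intervals use products and averages of nonnegative mean-one statistics, as in Vovk and Wang (2021) and Waudby-Smith and Ramdas (2024).

Section 2 gives a motivating example, and Section 3 sets out the model. Section 4 presents the results, Section 5 draws their consequences for trial length, and Section 6 concludes. Proofs are in the Appendices.

## 2. MOTIVATING EXAMPLE: TWO TYPES OF PARTICIPANT

The Drink Less trial analyzed by Liu et al. (2024) randomized 349 participants daily for 30 days. Its proximal outcome, a count of screen views, was highly zero-inflated. The primary analysis used no moderator, and a secondary analysis used the previous day's count.

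Consider a simplified trial with no moderator and randomization probability $1/2$. Each participant has a type $U=\pm1$, with equal probabilities. Given $U$, outcomes are independent over time and binary, with mean $\lambda(1+U/2)$ under treatment and $\lambda(1-U/2)$ otherwise, where $\lambda\le1/4$. The marginal effect is zero at every time.

At the true parameter and nuisance functions, both marginal estimating functions of Liu et al. (2024) equal $(Y_t-\lambda)(A_t-1/2)$. This is bounded, and its second moment given the history is the constant $\lambda(1-\lambda)/4$. However, its mean given $U$ is $\lambda U/4$. The variance of its sum over time therefore exceeds the martingale formula by the factor

$$1+\frac{(T-1)\lambda}{4(1-\lambda)}.$$

For $n=1$, the estimators converge to $U\log3$ as $T\to\infty$. Thus Theorems 2 and 3 of that paper do not hold as stated. Their proofs verify an unconditional zero mean, while the martingale argument needs a conditional one. The example does not affect their Theorem 1, which concerns the fully conditional effect.

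Clustering the variance by participant accounts for this example when $n$ is large. The results below apply to every procedure, including that one.

## 3. CAUSAL EXCURSION EFFECT: A REVIEW

### 3.1 Notations

We observe $n$ independent trajectories of length $T$ with common law $P$. At time $t$, let $H_t$ be the history, which includes the availability indicator $I_t$. Let $A_t\in\{0,1\}$ be the treatment, $p_t=p_t(H_t)$ its known randomization probability, and $Y_t$ the proximal count. The moderator $S_t$ is a function of $H_t$. Write $Y_t^a=Y_t(\overline A_{t-1},a)$ for the outcome when the protocol is followed up to $t-1$ and treatment $a$ is given at $t$. Define

$$Z_t^1=\frac{I_tA_tY_t}{p_t},\qquad Z_t^0=\frac{I_t(1-A_t)Y_t}{1-p_t},\qquad \psi_t(b)=e^{-b}Z_t^1-Z_t^0,$$

and put $Z_t=(Z_t^0,Z_t^1)$. A subscript $i$ denotes the participant.

Fix $M,B,\kappa\ge1$, $\epsilon\in(0,1/2]$ and $\alpha\in(0,1/4]$. Unless stated otherwise, constants $C$ and the relation $\asymp$ depend only on these five numbers. Throughout, $0<\lambda\le1/4$ and $1\le k\le T$.

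### 3.2 Identification and Effect Model

**Assumption 1 (Design).** Consistency and sequential ignorability hold, $\epsilon\le p_t\le1-\epsilon$, and $0\le Y_t\le M$.

This gives $\mathbb E(Z_t^a\mid H_t)=I_t\mathbb E(Y_t^a\mid H_t)$. A constant multiplicative excursion effect can therefore be written as follows.

**Assumption 2 (Effect model).** For some $\beta\in[-B,B]$ and all $t$,

$$\mathbb E(Z_t^1\mid S_t)=e^\beta\,\mathbb E(Z_t^0\mid S_t).\tag{1}$$

Let $\mathcal M$ be the set of laws satisfying Assumptions 1 and 2. A richer moderator makes (1) a stronger restriction.

The next two assumptions are used to assess precision, never to obtain coverage.

**Assumption 3 (Outcome rate).** For all $t$, $\lambda\le\mathbb E(Z_t^0\mid \overline S_t,\overline Z_{t-1})\le\kappa\lambda$.

Because counts are bounded, $\lambda$ is also the order of the probability of a nonzero untreated outcome at an available time.

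**Assumption 4 (Weak dependence).** $\sum_{j\ge1}\rho(j)\le\kappa$. Here $\rho(j)$ is the supremum, over $t$, of the correlation between a function of $(Z_s)_{s\le t}$ and a function of $(Z_s)_{s\ge t+j}$.

Let $\mathcal M_\lambda\subset\mathcal M$ impose Assumption 3, and let $\mathcal W_\lambda\subset\mathcal M_\lambda$ also impose Assumption 4. Laws in $\mathcal W_\lambda$ may have serially correlated estimating functions.

An interval is *honest* if it contains $\beta$ with probability at least $1-\alpha$ under every $P\in\mathcal M$. The *optimal honest length* $\ell^*$ is the infimum of all $\ell$ for which some honest interval has length at most $\ell$, with probability at least $1-\alpha$, under every $P\in\mathcal W_\lambda$.

### 3.3 Moderators with Finite Memory

The lower bounds concern two designs. In both, participants are always available and $p_t$ is constant.

* **Design R (recursive moderator).** $S_t$ has $K$ possible values, and $S_{t+1}=g(S_t,A_t,Y_t,\zeta_t)$ for a fixed map $g$. The optional auxiliary variables $\zeta_t$ are fresh independent draws from a fixed distribution. The law of the baseline value $S_1$ is unrestricted. Put $m=K$.
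* **Design W (window moderator).** $S_t$ consists of $(A_s,Y_s)$ for $\max(1,t-k+1)\le s<t$. Put $m=\lambda k$.

Design R includes the previous outcome, a capped number of days since last use, and a rounded discounted dose. Design W runs from the fully marginal model, $k=1$, to conditioning on all past treatments and outcomes, $k=T$. We call $m$ the *memory* and define

$$r(m)=\min\left\{1,\ \frac1{nm}+\frac1{n\sqrt{m\log\{1+\lambda T/(nm)\}}}\right\}.\tag{2}$$

The upper bounds need less structure. We say that a moderator *retains a window of length $k$* if $S_t$ determines $Z_s$ for $\max(1,t-k+1)\le s<t$. This allows any known protocol and any availability pattern. Every moderator retains a window of length 1.

## 4. THE LIMITS OF BIDIRECTIONAL INFERENCE

### 4.1 Estimating the Excursion Effect

Put $Z_+^a=\sum_{i,t}Z_{it}^a$ and $\Psi_i(b)=\sum_t\psi_{it}(b)$. Let $\widehat\beta$ be $\log(Z_+^1/Z_+^0)$ truncated to $[-2B,2B]$, with $0/0=1$. The sandwich Wald interval is

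$$\widehat\beta\pm z\,\widehat{\mathrm{se}},\qquad \widehat{\mathrm{se}}=\Big\{\sum_i\Psi_i(\widehat\beta)^2\Big\}^{1/2}\Big/Z_+^0,\tag{3}$$

where $z$ is the upper $\alpha/2$ normal quantile. Theorem 1, proved in Appendix B, shows that worst-case precision is limited by memory, however long the follow-up.

**Theorem 1 (Minimax Risk).**

*(a) Under Design R or W, for all $n$ and $T$, every estimator $\widetilde\beta$ satisfies*

$$\sup_{P\in\mathcal M_\lambda}\mathbb E(\widetilde\beta-\beta)^2\ge2^{-10}\min\{1,(nm)^{-1}\}.$$

*(b) If the moderator retains a window of length $k$, then $\mathbb E(\widehat\beta-\beta)^2\le C\min\{1,(n\lambda k)^{-1}\}$ on $\mathcal M_\lambda$.*

*(c) For each $K\ge2$, there is a moderator of Design R such that $\mathbb E(\widehat\beta-\beta)^2\le C/(\lambda^2nK)$ on $\mathcal M_\lambda$ whenever $T\ge K^2$.*

Thus (a) has the right order for windows. For fixed $\lambda$ and $T\ge K^2$, it also has the right order for the best $K$-state moderator.

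### 4.2 A Lower Bound for Honest Intervals

The laws behind Theorem 1(a) are strongly dependent. One might hope to recognize such laws from the data and use a short interval otherwise. Theorem 2, proved in Appendix C, limits this even when the outcomes are independent.

**Theorem 2 (Lower Bound at Independent Data).** *Under Design R or W, there is a law $P_0\in\mathcal W_\lambda$, with potential outcomes independent and identically distributed over time, for which the following hold.*

*(a) For all $n$, $T$ and $\gamma\in(0,1/25]$, there is $P_1\in\mathcal M_\lambda$ with*

$$\beta(P_1)-\beta(P_0)\ge\gamma r(m)/4,\qquad \mathrm{TV}(P_0^n,P_1^n)\le6\sqrt\gamma,$$

*where $\mathrm{TV}$ is total variation distance. In particular, $\ell^*\ge r(m)/2500$.*

*(b) Consider a sequence of such designs with $n\lambda T\to\infty$ and $\lambda T/\{nm\min(1,m)\}\to\infty$. If an interval lies within $O_P\{(n\lambda T)^{-1/2}\}$ of $\beta$ under $P_0$, then its infimal coverage over $\mathcal M_\lambda$ tends to zero.*

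**Remark 1.** Part (b) applies to (3), and to any bootstrap or small-sample correction that keeps its rate. It is a failure of uniform coverage: the unfavorable law changes with $n$ and $T$.

**Remark 2.** The unfavorable laws have a constant effect. The lower bounds therefore also apply to the intercept of a larger effect model such as $f(S_t)^\top\beta$. They persist when the moderator is coarsened, when time or independent covariates are added to it, and when the randomization probability is unknown.

### 4.3 An Honest Interval of Optimal Length

Split $\{1,\dots,T\}$ into $N=\lceil T/k\rceil$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_N$ whose lengths differ by at most one. Each length lies between $k/2$ and $k$. Put $D=e^{2B}M/\epsilon$, so that $|\psi_t(b)|\le D$ for $|b|\le2B$. For $0<\theta\le1/D$, define

$$W_i^\pm(b)=\frac1N\sum_{j=1}^N\prod_{t\in\mathcal B_j}\{1\pm\theta\psi_{it}(b)\},$$

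$$\mathcal I=\Big\{b\in[-2B,2B]:\ \prod_iW_i^+(b)<2/\alpha,\ \ \prod_iW_i^-(b)<2/\alpha\Big\}.$$

We multiply within a block, where (1) gives a martingale. We average across blocks, whose dependence is unknown, and multiply across independent participants. Since $W_i^+$ is nonincreasing and $W_i^-$ is nondecreasing in $b$, the set $\mathcal I$ is an interval and can be found by bisection.

Let $\sigma^2=D\kappa(1+e^{3B})$ and $\alpha'=\alpha/\{10(1+2\kappa)\}$. The next result is proved in Appendix D.

**Theorem 3 (Finite-Sample Coverage and Length).** *Suppose the moderator retains a window of length $k$. For all $n$, $T$ and any fixed $\theta\in(0,1/D]$, the interval $\mathcal I$ is honest. With*

$$\theta=\min\left\{\frac1D,\ \sqrt{\frac{\log(1+\alpha'N/n)}{\sigma^2\lambda k}}\right\},\tag{4}$$

*its length is at most $Cr(\lambda k)$, with probability at least $1-\alpha$, under every $P\in\mathcal W_\lambda$.*

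**Remark 3.** The values of $\lambda$ and $\kappa$ in (4) are planning values. A wrong choice affects the length but not the coverage.

### 4.4 Recovering the Wald Interval

Below the transition, honesty need not cost even a constant factor. Put

$$\omega=\{nk\min(1,\lambda k)/T\}^{1/2},\qquad \theta=D^{-1}\omega^{-1/2}\min\{1,(\lambda k)^{-1/2}\}.$$

With this $\theta$, define $X_i^\pm(b)=\min\{W_i^\pm(b)-1,\ \omega^{1/4}\}$ and

$$F^\pm(b)=\sum_iX_i^\pm(b)-z\Big\{\sum_iX_i^\pm(b)^2+\omega^{2/3}\Big\}^{1/2}.$$

Let $\mathcal I'=\{b\in[-2B,2B]:F^+(b)\le0,\ F^-(b)\le0\}$. Appendix E proves the following.

**Theorem 4 (Agreement with the Wald Interval).** *Suppose the moderator retains a window of length $k$. Let $n,T,k,\lambda$ vary so that $\omega\to\infty$. Then $\mathcal I'$ is eventually an interval, and*

$$\liminf\ \inf_{P\in\mathcal M}P(\beta\in\mathcal I')\ge1-\alpha.$$

*Under any sequence of laws in $\mathcal W_\lambda$, its endpoints are $\widehat\beta\pm z\,\widehat{\mathrm{se}}+o_P\{(n\lambda T)^{-1/2}\}$.*

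## 5. IMPLICATIONS FOR TRIAL LENGTH

Combining Theorems 2 and 3, with $k=1$ in the upper bound for Design R, gives the optimal length.

**Corollary 1 (Optimal Honest Length).** *Under Design W, $\ell^*\asymp r(\lambda k)$, uniformly in $n,T,k$ and $\lambda$. Under Design R, $\ell^*\asymp(nT)^{-1/2}+n^{-1}$, with constants depending also on $K$ and $\lambda$.*

For a fixed recursive moderator and a fixed outcome rate, honest root-$nT$ inference is therefore possible exactly when $T=O(n)$. For a window with $\lambda k\ge1$, there are three regimes.

| Follow-up | Order of $\ell^*$ |
|---|---|
| $T\le nk$ | $(n\lambda T)^{-1/2}$ |
| $nk\le T\le nke^{\lambda k}$ | $n^{-1}[\lambda k\log\{1+T/(nk)\}]^{-1/2}$ |
| $T\ge nke^{\lambda k}$ | $(n\lambda k)^{-1}$ |

Additional decision points count in full up to $nk$. They then help only logarithmically, and eventually leave the order unchanged. When $k=T$, only the first regime occurs, in agreement with bidirectional asymptotics for fully conditional effects.

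When $\lambda k<1$, the optimal length is of order $\min\{1,(n\lambda T)^{-1/2}+(n\lambda k)^{-1}\}$. Zero inflation thus brings the transition forward. For a fully marginal analysis, $T$ should be compared with $n\lambda$ rather than $n$. In Drink Less, $n/T\approx12$, so a nonzero rate near one in twelve would put the trial at the transition. This comparison indicates orders of magnitude only.

## 6. DISCUSSION

For the moderators studied here, participants and decision points are interchangeable only up to a limit set by the memory of the moderator. For windows, we have determined that limit and the optimal honest length on both sides of it. Going beyond it requires an assumption that (1) does not supply, such as the absence of lasting heterogeneity.

Three questions remain open. First, the lower bound $r(K)$ for recursive moderators is sharp in $n$ and $T$, but we have not shown that its dependence on $K$ is attained. Second, our upper bounds concern a scalar effect with known randomization probabilities, and they do not use outcome regressions. Third, the lower bounds do not cover general moderators with infinitely many states or time-varying update rules. We have not optimized the constants or studied the intervals numerically.

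## APPENDIX A. Construction of the Unfavorable Laws

We work under Design R or W. Under Design W, we add $k-1$ observed run-in records, so that the window is full from $t=1$ and is updated recursively. This gives the analyst more data and strengthens (1), so the lower bounds transfer to the original design.

At each time, draw $Y_t^0\sim\mathrm{Bernoulli}(\lambda)$ and $A_t$ afresh. Let $Y_t^1=V_t\in\{0,1\}$, where the rule generating $V_t$ is still to be chosen. Given $S_t=s$ and $V_t=v$, the next moderator value then has a fixed distribution $\Pi_v(s,\cdot)$.

Call a nonnegative function $c(s,v)$ a *flow* if, for all $s'$,

$$c(s',0)+c(s',1)=\sum_{s,v}c(s,v)\Pi_v(s,s').$$

Nonnegative combinations of flows are flows. A nonzero flow, normalized to a probability distribution $\bar c$, defines a trajectory law $Q[c]$. Under it, $S_1$ is drawn from the marginal of $\bar c$, and each $V_t$ is drawn afresh from $\bar c(\cdot\mid S_t)$. By induction, $(S_t,V_t)\sim\bar c$ for every $t$. This is the standard correspondence between stationary policies and state-action frequencies (Derman, 1970).

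Let $q_x=e^x/(1+e^x)$ and $x_*=\log\{\lambda/(1-\lambda)\}$. For $x\in[x_*,x_*+1]$, we have $q_x\le\min(e\lambda,1/2)$. On that interval, $\beta_x=\log(q_x/\lambda)$ lies in $[0,1]$ and has derivative at least $1/2$. Any law of the above form with $P(V_t=1\mid S_t)=q_x$ for all $t$ belongs to $\mathcal M_\lambda$ and has effect $\beta_x$.

**Lemma 1.** *There are finitely many flows $c_j$, $j\ge0$, and a normalizing function $G$ such that*

$$\mu_x(s,v,j)=e^{jx-G(x)}c_j(s,v)$$

*is a distribution for $(S,V,J)$ for every real $x$. Under $\mu_x$, the variable $V$ is $\mathrm{Bernoulli}(q_x)$ and independent of $(S,J-V)$. Under Design R, $0\le J\le K$. Under Design W, $G(x)=k\log(1+e^x)$.*

*Proof.* We first find $a_j(s)\ge0$, not all zero, such that $\pi_x(s)=\sum_ja_j(s)e^{jx}$ is invariant for the transition matrix $(\Pi_0+e^x\Pi_1)/(1+e^x)$, for every $x$.

Under Design R, restrict to a closed communicating class. These classes do not depend on $x$. The Markov chain tree theorem (Leighton and Rivest, 1986) states that, for an irreducible chain, the stationary probability of $s$ is proportional to a sum over spanning trees directed towards $s$. Each tree contributes the product of the transition probabilities along its edges. After removing the common power of $1+e^x$, this sum is a polynomial in $e^x$ of degree at most $K-1$ with nonnegative coefficients.

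Under Design W, the window is generated by $k-1$ independent records. Take

$$a_j(s)=\sum_{v_1+\dots+v_{k-1}=j}P(S=s\mid v_1,\dots,v_{k-1}),$$

so that $\sum_sa_j(s)=\binom{k-1}j$.

In either case, set $a_j=0$ outside its range and put $c_j(s,v)=a_{j-v}(s)$. Comparing coefficients of $e^{jx}$ in $(1+e^x)\pi_x=\pi_x(\Pi_0+e^x\Pi_1)$ shows that $c_j$ is a flow. The factorization $e^{jx}c_j(s,v)=e^{vx}\cdot e^{(j-v)x}a_{j-v}(s)$ gives the remaining claims. ∎

**Lemma 2.** *There is $x_0\in[x_*,x_*+1/2]$ such that $G'(x_0)\le m$, $G''(x_0)\le8m$ and*

$$0\le G(x_0+u)-G(x_0)-uG'(x_0)\le4mu^2\qquad\text{for all }u\le1/2.\tag{5}$$

*Proof.* The derivatives $G'$ and $G''$ are the mean and variance of $J$. Under Design W, take $x_0=x_*$. Then $G'(x_0)=\lambda k$, and $G''(x)\le kq_x\le2\lambda k$ for $x\le x_0+1/2$.

Under Design R, $0\le G'\le K$, so $\int G''\le K$. We use the Hardy–Littlewood inequality: the points lying in some interval on which a nonnegative function $f$ has average above $y$ form a set of measure at most $3y^{-1}\int f$. For $f=G''$ and $y=8K$, this measure is at most $3/8$. Hence some $x_0\in[x_*,x_*+1/2]$ satisfies $|G'(x_0+u)-G'(x_0)|\le8K|u|$ for all $u$. Letting $u\to0$ bounds $G''(x_0)$, and integrating gives (5). ∎

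## APPENDIX B. Proof of Theorem 1

**Part (a).** Let $Q^x=\sum_j\mu_x(J=j)\,Q[c_j]$. Under $Q^x$, the pair $(S_t,V_t)$ has its $\mu_x$ distribution at every time. Thus $Q^x\in\mathcal M_\lambda$, with effect $\beta_x$, for $x\in[x_*,x_*+1]$.

The components $Q[c_j]$ do not depend on $x$. By data processing and (5), the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q^{x_0}\|Q^{x_0+\eta})\le4m\eta^2\qquad(0<\eta\le1/2).$$

Take $\eta=\frac14\min\{1,(nm)^{-1/2}\}$. By Pinsker's inequality, the two $n$-sample laws are within total variation $1/2$. Their effects differ by at least $\eta/2$. Under one of them, any estimator therefore errs by at least $\eta/4$ with probability at least $1/4$. Its risk is at least $\eta^2/64$.

**Part (b).** On the event $Z_+^0\ge n\lambda T/2$,

$$|\widehat\beta-\beta|\le e^{3B}|e^{\widehat\beta-\beta}-1|\le\frac{2e^{3B}}{n\lambda T}\Big|\sum_i\Psi_i(\beta)\Big|.$$

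Since $\mathbb E\Psi_i(\beta)=0$, it follows that

$$\mathbb E(\widehat\beta-\beta)^2\le\frac{C\,\mathbb E\Psi_1(\beta)^2}{n\lambda^2T^2}+9B^2P(Z_+^0<n\lambda T/2).\tag{6}$$

Use the blocks of Section 4.3. Let $\mathcal G_t$ be generated by the $Z_s$ that precede $t$ in its block. Since $\mathcal G_t\subset\sigma(S_t)$, model (1) gives

$$d_t(b):=\mathbb E\{\psi_t(b)\mid\mathcal G_t\}=(e^{\beta-b}-1)\,\mathbb E(Z_t^0\mid\mathcal G_t).\tag{7}$$

On $\mathcal M_\lambda$, for $|b|\le2B$, we also have

$$\lambda\le\mathbb E(Z_t^0\mid\mathcal G_t)\le\kappa\lambda,\qquad \mathbb E\{(Z_t^0)^2\mid\mathcal G_t\}\le\mathbb E\{\psi_t(b)^2\mid\mathcal G_t\}\le\sigma^2\lambda.\tag{8}$$

Within each block, both $\psi_t(\beta)$ and $Z_t^0-\mathbb E(Z_t^0\mid\mathcal G_t)$ are martingale differences. By Minkowski's inequality across blocks, the sum of either over all $t$ has second moment at most $N^2k\sigma^2\lambda\le4\sigma^2\lambda T^2/k$. With Chebyshev's inequality, both terms of (6) are at most $C/(n\lambda k)$. The loss is also bounded by $9B^2$.

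**Part (c).** We adapt the counter of Samaniego (1973). Put $L=K-1$ and let $S_t\in\{0,\dots,L\}$. It moves up by one with probability $(Z_t^1/D)(1-S_t/L)$, moves down by one with probability $(Z_t^0/D)(S_t/L)$, and otherwise stays.

Write $q=e^\beta/(1+e^\beta)$, $\widetilde S_t=S_t-Lq$ and $\widetilde Z_t=Z_t^0+Z_t^1\le D$. Given everything before the update, the mean of $S_{t+1}-S_t$ is

$$D^{-1}\{q\psi_t(\beta)-\widetilde Z_t\widetilde S_t/L\}.\tag{9}$$

Model (1) gives $\mathbb E\{\psi_t(\beta)\widetilde S_t\}=0$. Hence

$$\mathbb E\widetilde S_{t+1}^2-\mathbb E\widetilde S_t^2\le1-\frac{2}{DL}\mathbb E(\widetilde Z_t\widetilde S_t^2).$$

Summing and using $T\ge L^2$ yields $\sum_t\mathbb E(\widetilde Z_t\widetilde S_t^2)\le DLT$.

By (9), $q\Psi_1(\beta)$ is the sum of $D(S_{T+1}-S_1)$, a martingale with variance at most $D^2T$, and $\sum_t\widetilde Z_t\widetilde S_t/L$. Applying Cauchy–Schwarz to the last term gives

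$$q\|\Psi_1(\beta)\|_2\le D(L+\sqrt T+T/\sqrt L)\le3DT/\sqrt L.$$

Assumption 3 and Chebyshev's inequality for the martingale part of $Z_+^0$ give $P(Z_+^0<n\lambda T/2)\le4D^2/(n\lambda^2T)$. Substituting both bounds in (6) completes the proof. ∎

## APPENDIX C. Proof of Theorem 2

Let $P_0$ be the law defined by the flow $\sum_j\mu_{x_0}(\cdot,\cdot,j)$. Under it, the $V_t$ are independent $\mathrm{Bernoulli}(q_{x_0})$ variables, so $P_0\in\mathcal W_\lambda$. Put

$$w=\frac{\lambda T}{nm},\qquad L=\log(1+w),\qquad r_1=\frac1{nm},\qquad r_2=\frac1{n\sqrt{mL}}.$$

Let $\eta=\gamma\min\{1,\max(r_1,r_2)\}$ and $x_1=x_0+\eta$. Then $\beta_{x_1}-\beta_{x_0}\ge\eta/2\ge\gamma r(m)/4$. We construct $P_1$ with effect $\beta_{x_1}$. Since $q_x(1-q_x)\le e\lambda$ on $[x_0,x_1]$,

$$\mathrm{KL}\{\mathrm{Bernoulli}(q_x)\|\mathrm{Bernoulli}(q_{x_0})\}\le2\lambda\eta^2\qquad(x_0\le x\le x_1).\tag{10}$$

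**Splitting the alternative.** The likelihood ratio of $\mu_{x_1}$ to $\mu_{x_0}$ is

$$\Lambda(j)=\exp\{\eta j-G(x_1)+G(x_0)\}.$$

We use this formula for all real $j$. Write $\bar j=G'(x_0)$. For a real $j_0\le\bar j$, put $h(j)=\Lambda\{\min(j,j_0)\}$. Then $h\le\Lambda$, and $h\le\Lambda(\bar j)\le1$ by (5). By Lemma 1, both

$$f=\sum_jh(j)\mu_{x_0}(\cdot,\cdot,j)\qquad\text{and}\qquad f'=\sum_j\{\Lambda(j)-h(j)\}\mu_{x_0}(\cdot,\cdot,j)$$

are flows. Let their masses be $1-\delta$ and $\delta$, and set

$$P_1=(1-\delta)Q[f]+\delta Q[f'].\tag{11}$$

The sum $f+f'$ is the $(S,V)$ marginal of $\mu_{x_1}$. Hence $P_1\in\mathcal M_\lambda$, with effect $\beta_{x_1}$, and $\mathrm{TV}(P_1^n,Q[f]^n)\le n\delta$.

**Case 1: $r_1\ge r_2$.** Use (11) with $j_0=0$. Then $h$ is constant on the support of $J$, so $Q[f]=P_0$. By Lemma 2,

$$\delta=1-\Lambda(0)\le G(x_1)-G(x_0)\le m\eta+4m\eta^2\le3m\eta.$$

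Thus $\mathrm{TV}(P_0^n,P_1^n)\le3\gamma$.

**Case 2: $r_2>r_1$ and $w<1$.** In place of (11), let $S_1$ have the same law as under $P_0$, and let the $V_t$ be independent $\mathrm{Bernoulli}(q_{x_1})$ variables. Since $L\ge w/2$, we have $\eta^2\le2\gamma^2/(n\lambda T)$. By (10) and Pinsker's inequality, $\mathrm{TV}(P_0^n,P_1^n)\le\sqrt2\gamma$.

**Case 3: $r_2>r_1$ and $w\ge1$.** Use (11) with $j_0=\bar j-y$, where $y=4\sqrt{mL}$. Take expectations under $\mu_{x_0}$. From $1-h\le-\log h$ and Lemma 2,

$$\delta\le-\log\Lambda(\bar j)+\eta\,\mathbb E\max(\bar j-J,\ y)\le4m\eta^2+\eta(y+\sqrt{8m}).$$

Since $\eta\le\gamma r_2$ and $L\ge\log2$, this gives $n\delta\le11\gamma$. In particular, $\delta\le1/2$.

It remains to compare $Q[f]$ with $P_0$. Let $\nu=h\mu_{x_0}/(1-\delta)$ and $J'=J-V$. By Lemma 1, the log odds of $V$ given $(S,J')$ under $\nu$ are

$$x_0+\log\{h(J'+1)/h(J')\}.$$

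They lie in $[x_0,x_1]$, and they equal $x_0$ whenever $J'\ge j_0$. Convexity of the divergence and (10) therefore give

$$\mathbb E_\nu\,\mathrm{KL}\{\nu(V\in\cdot\mid S)\,\|\,\mathrm{Bernoulli}(q_{x_0})\}\le2\lambda\eta^2\,\nu(J'<j_0).$$

We have $\nu\le2\mu_{x_0}$. Under $\mu_{x_0}$, the event $V=0$ is independent of $J'$ and has probability at least $1/2$. Together with the Chernoff bound from (5), these facts yield

$$\nu(J'<j_0)\le4\mu_{x_0}(J<\bar j-y)\le4e^{-y^2/(16m)}=\frac4{1+w}.$$

The initial state contributes at most $-\log(1-\delta)\le2\delta$ to the divergence. All draws other than $S_1$ and the $V_t$ follow the same rules under both laws. By the chain rule and data processing,

$$\mathrm{KL}(Q[f]\,\|\,P_0)\le2\delta+\frac{8\lambda T\eta^2}{1+w}\le2\delta+\frac{8\gamma^2}{nL}.$$

Pinsker's inequality now gives $\mathrm{TV}(P_0^n,P_1^n)\le11\gamma+\sqrt{14\gamma}\le6\sqrt\gamma$.

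**Length and coverage.** Under $P_0$, an honest interval contains both $\beta_{x_0}$ and $\beta_{x_1}$ with probability at least $1-2\alpha-6\sqrt\gamma$. For $\gamma=1/625$, this exceeds $\alpha$. Hence $\ell^*\ge r(m)/2500$, which completes (a).

Under the conditions of (b),

$$\sqrt{n\lambda T}\,r(m)=\min\Big\{\sqrt{n\lambda T},\ \sqrt{w/m}+\sqrt{w/\log(1+w)}\Big\}\to\infty.$$

Choose $\gamma\to0$ so slowly that $\gamma\sqrt{n\lambda T}\,r(m)\to\infty$. Under $P_0$, the interval contains $\beta_{x_1}$ with probability tending to zero. The total variation bound gives the same conclusion under $P_1$, where $\beta_{x_1}$ is the true effect. ∎

## APPENDIX D. Proof of Theorem 3

**Coverage.** By (7), $d_t(\beta)=0$ under every law in $\mathcal M$. Each block product at $b=\beta$ is therefore nonnegative with mean one. So is $W_i^\pm(\beta)$, and by independence so is $\prod_iW_i^\pm(\beta)$. Markov's inequality bounds each of the two rejection probabilities by $\alpha/2$.

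**Length.** Let $P\in\mathcal W_\lambda$ and $0<\eta\le B$. Take $b=\beta\mp\eta$, with signs matching those in $W_i^\pm$. By (7) and (8),

$$e^{-B}\eta\lambda\le\pm d_t(b)\le D.$$

Define

$$R_{ij}=\prod_{t\in\mathcal B_j}\frac{1\pm\theta\psi_{it}(b)}{1\pm\theta d_{it}(b)},\qquad \overline R_i=\frac1N\sum_jR_{ij}.$$

Given $\mathcal G_t$, each factor has mean one and variance at most $\theta^2\sigma^2\lambda$. Hence $\mathbb ER_{ij}=1$, and by (4),

$$\operatorname{var}R_{ij}\le e^{\theta^2\sigma^2\lambda k}-1\le\alpha'N/n.$$

The variable $R_{ij}$ is a function of the $Z_{it}$ in block $j$ alone. Assumption 4 therefore gives $\operatorname{var}\overline R_i\le(1+2\kappa)\alpha'/n=\alpha/(10n)$.

By the Markov and Chebyshev inequalities, with probability at least $1-\alpha/2$,

$$\sum_i(\overline R_i-1)^2\le1/4\qquad\text{and}\qquad\sum_i(\overline R_i-1)\ge-1.$$

Since $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$, this event implies $\sum_i\log\overline R_i\ge-5/4$.

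Every block has at least $k/2$ elements, so $W_i^\pm(b)\ge(1+\theta e^{-B}\eta\lambda)^{k/2}\,\overline R_i$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain on the same event

$$\sum_i\log W_i^\pm(b)\ge\tfrac14e^{-B}n\lambda k\theta\eta-\tfrac54.$$

The right side equals $\log(2/\alpha)$ at

$$\eta_0=\frac{4e^B\{\log(2/\alpha)+5/4\}}{n\lambda k\theta}.$$

If $\eta_0\le B$, monotonicity gives $\mathcal I\subset(\beta-\eta_0,\beta+\eta_0)$ with probability at least $1-\alpha$. The length is always at most $4B$. In either case it is at most $C\min\{1,(n\lambda k\theta)^{-1}\}$ with that probability.

Finally, concavity gives $\log(1+\alpha'N/n)\ge\alpha'\log\{1+T/(nk)\}$. Substituting (4) yields the bound $Cr(\lambda k)$. ∎

## APPENDIX E. Proof of Theorem 4

For large $\omega$, we have $|X_i^\pm|\le\omega^{1/4}$ and $z\omega^{1/4}\le\omega^{1/3}$. Differentiation then shows that $F^\pm$ is nondecreasing in each $X_i^\pm$. Hence $F^+$ is nonincreasing in $b$, $F^-$ is nondecreasing in $b$, and $\mathcal I'$ is an interval.

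**Coverage.** Take any sequence of laws in $\mathcal M$, fix a sign, and write $X_i=X_i^\pm(\beta)$. By Appendix D, $\mathbb EX_i\le0$. Let $s^2=n\mathbb EX_1^2+\omega^{2/3}$, so that $\omega^{1/4}/s\to0$. Since $\operatorname{var}(\sum_iX_i^2)\le\omega^{1/2}s^2$,

$$\Big(\sum_iX_i^2+\omega^{2/3}\Big)\Big/s^2\to1\quad\text{in probability}.$$

The sum $\sum_i(X_i-\mathbb EX_i)/s$ has variance at most one, and its independent summands tend to zero uniformly. By Lindeberg's theorem, its subsequential limits are centered normal laws with variance at most one. Thus $\limsup P\{F^\pm(\beta)>0\}\le\alpha/2$. The sequence of laws was arbitrary, so the coverage statement is uniform.

**Linearization.** Now take laws in $\mathcal W_\lambda$ and put $v=\theta^2\lambda k$. The definitions and $k\le T$ give

$$v\le\omega^{-1},\qquad \frac{nv}N\asymp\frac{\theta^2n\lambda T}{N^2}\asymp\omega,\qquad n\ge\omega^2,\qquad n\lambda T\ge\omega^2.\tag{12}$$

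Fix a real $u$ and let $b=\beta+u(n\lambda T)^{-1/2}$. Constants may now depend on $u$. By (7) and (8), $\theta k|d_t(b)|\le\Delta$ for all $t$, where $\Delta=C\sqrt{v/(nN)}$.

Within a block, let $\Gamma_t$ be the product of the factors $1\pm\theta\psi_s(b)$ that precede $t$. Then $\Gamma_t-1=\pm\theta\sum_{s<t}\Gamma_s\psi_s(b)$, with the sum taken within the block. Split $\psi_s(b)$ into $d_s(b)$ and a martingale difference. This gives

$$\max_t\|\Gamma_t-1\|_2\le\big(1+\max_t\|\Gamma_t-1\|_2\big)(\sigma\sqrt v+\Delta).$$

Since $v\to0$, it follows that $\max_t\|\Gamma_t-1\|_2\le C\sqrt v$.

The full block product equals $1\pm\theta\sum_t\psi_t(b)\pm\theta\sum_t(\Gamma_t-1)\psi_t(b)$. Split the last sum in the same way and average over blocks, using Assumption 4 for the martingale parts. We obtain

$$W_i^\pm(b)-1=\pm\frac\theta N\Psi_i(b)+e_i'+e_i'',$$

where $\mathbb Ee_i'=0$, $\operatorname{var}e_i'\le Cv^2/N$ and $\|e_i''\|_2\le C\sqrt v\,\Delta$. By (12), $\operatorname{var}e_i'\le C/n$ and $\|e_i''\|_2\le C/n$. Both the sum and the sum of squares of these remainders over $i$ are therefore $O_P(1)$.

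**Truncation.** We use the following case of Theorem 1.1 of Shao (1995). Centered variables $\xi_t$ whose maximal correlation coefficients satisfy $\rho(j)\le\kappa/j$ obey

$$\mathbb E\Big(\sum_{t\le T}\xi_t\Big)^4\le C\Big\{T^2\max_t(\mathbb E\xi_t^2)^2+T\max_t\mathbb E\xi_t^4\Big\}.$$

Assumption 4 implies this condition because $\rho$ is nonincreasing. With (8) and (12), it yields

$$\sum_i\mathbb E\Big[\frac\theta N\{\Psi_i(b)-\mathbb E\Psi_i(b)\}\Big]^4\le C\omega^2\Big(\frac1n+\frac1{n\lambda T}\Big)\le C.$$

Also $\theta|\mathbb E\Psi_i(b)|/N\le\Delta$. Hence $\max_i|W_i^\pm(b)-1|=O_P(1)$, and the truncation at $\omega^{1/4}$ is inactive with probability tending to one. The remainders and the term $\omega^{2/3}$ change $F^\pm(b)$ by $O_P(\omega^{1/3})$. By (12),

$$\frac N\theta F^\pm(b)=\pm\sum_i\Psi_i(b)-z\Big\{\sum_i\Psi_i(b)^2\Big\}^{1/2}+o_P(\sqrt{n\lambda T}).\tag{13}$$

**Endpoints.** Assumptions 3 and 4 give $\mathbb EZ_+^0\asymp n\lambda T$, $\operatorname{var}Z_+^0\le Cn\lambda T$ and $\mathbb E\Psi_i(\beta)^2\le C\lambda T$. Hence $\widehat\beta-\beta=O_P\{(n\lambda T)^{-1/2}\}$. With probability tending to one,

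$$\sum_i\Psi_i(b)=Z_+^0(e^{\widehat\beta-b}-1)=Z_+^0(\widehat\beta-b)+O_P(1).$$

The Euclidean distance between the vectors $\{\Psi_i(b)\}_i$ and $\{\Psi_i(\widehat\beta)\}_i$ is

$$|e^{-b}-e^{-\widehat\beta}|\Big\{\sum_i\Big(\sum_tZ_{it}^1\Big)^2\Big\}^{1/2}=O_P(\sqrt{1+\lambda T})=o_P(\sqrt{n\lambda T}).$$

Taking $u=0$ shows that $\widehat{\mathrm{se}}=O_P\{(n\lambda T)^{-1/2}\}$. For each fixed $u$, (13) becomes

$$\frac{N}{\theta Z_+^0}F^\pm(b)=\pm(\widehat\beta-b)-z\,\widehat{\mathrm{se}}+o_P\{(n\lambda T)^{-1/2}\}.$$

The rescaled Wald endpoints $\sqrt{n\lambda T}\,(\widehat\beta\pm z\,\widehat{\mathrm{se}}-\beta)$ are tight. Apply the last display on a finite grid of values of $u$, of arbitrarily large range and small mesh. Monotonicity of $F^\pm$ then places the endpoints of $\mathcal I'$ within $o_P\{(n\lambda T)^{-1/2}\}$ of the Wald endpoints. ∎
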